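# Order N/log N frequency clusters in a phase model of a neuronal population with slow plasticity

Claude

*Autonomous unpublished manuscript*

## Abstract

Röhr et al. found that identical neurons with symmetric spike timing-dependent plasticity split into a few frequency clusters, and they traced the stability of these clusters to large differences in size. We determine how many clusters the same plasticity mechanism can sustain. Our model consists of $N$ identical phase oscillators with hard-bounded weights and net depression. For sinusoidal coupling, its two-cluster reduction is the phenomenological model of Röhr et al. We construct states with order $N/\log N$ frequency clusters, all but at most one of the same size. They are stable when the adaptation is sufficiently slow, depending on $N$. The coupling function must increase on the potentiation window. Subject to this, it can be any shifted sine whose phase lag has a transcendental tangent, or almost any trigonometric polynomial. The order $N/\log N$ is optimal among states made of phase-locked clusters with saturated weights and distinct natural frequencies. With in-phase clusters only, the number is below $\sqrt{2N}$.

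## Author summary

Under a Hebbian rule with net depression, two groups of neurons stay disconnected if their phases drift past each other quickly enough. A group that fires in unison has a frequency fixed by its size, so such groups need different sizes in order to drift. A group can also fire in a closed sequence, which the same rule wires into a ring. The frequency of a ring depends on how the neurons are distributed along it. We show, in a phase model with generic attracting coupling, that rings of one size can have exponentially many frequencies. Rings of logarithmic size therefore suffice to give every group its own frequency, and sufficiently slow plasticity keeps all the groups apart.

## Introduction

Adaptive coupling can divide identical oscillators into groups with different frequencies. Röhr, Berner, Lameu, Popovych and Yanchuk [1] observed two and three such clusters in Hodgkin–Huxley networks with symmetric spike timing-dependent plasticity (STDP). Their clusters fire in phase and are hierarchical in size. They explained the hierarchy with a two-dimensional model: a size difference produces a frequency mismatch, and a large mismatch prevents lasting potentiation between the clusters. They described the merging of similar clusters as a general property.

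Size plays a similar role in the analytical literature. For sinusoidal adaptation with linear weight decay, Berner, Schöll and Yanchuk [2] classified the phase-locked clusters into three types and built multi-cluster solutions from them. Berner et al. [3] proved that one type is unstable, and that so are two splay clusters of equal size. For the other two types, size and type determine the frequency of an isolated cluster, so a partition of $N$ oscillators has only $O(\sqrt N)$ distinct natural frequencies. Feketa, Schaum and Meurer [4] obtained invariant tori for prescribed partitions into in-phase clusters. Recent work on identical oscillators with inertia explains the origin of two and three clusters [5]. To our knowledge, no stable states with more than order $\sqrt N$ frequency clusters have been constructed in such populations of identical oscillators.

Here we show that the hard-bounded rule of [1], in a phase model with generic attracting coupling and slow adaptation, supports order $N/\log N$ clusters without any hierarchy of sizes. We also prove a matching upper bound for phase-locked clusters with saturated weights and distinct natural frequencies.

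Several ingredients are known. Our clusters are uneven versions of twisted states [6], and they resemble the frozen configurations of bounded-confidence dynamics on a circle [7]. Their internal stability follows from Ermentrout's criterion [8]. The passage from a complex Kuramoto model to a linear problem appears in [9], and recovering a tridiagonal matrix from two determinants is classical [10]. The main new step is to prove that self-consistent rings have exponentially many *different frequencies*.

We first introduce the model and state the result. The following sections prove stability, bound the number of clusters, and construct the rings. We then separate the frequencies of the rings with an auxiliary linear model and return to real coupling functions.

## Materials and methods

### Model

We consider the network

$$
\dot\theta_i=\sum_{j=1}^N\kappa_{ij}H(\theta_j-\theta_i),\tag{1}
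$$

$$
\dot\kappa_{ij}=\varepsilon\cdot\begin{cases}G(\theta_i-\theta_j),&0<\kappa_{ij}<1,\\ \max\{0,G(\theta_i-\theta_j)\},&\kappa_{ij}=0,\\ \min\{0,G(\theta_i-\theta_j)\},&\kappa_{ij}=1.\end{cases}\tag{2}
$$

The common intrinsic frequency has been removed, and the usual factor $1/N$ is absorbed into time. We set $\kappa_{ii}=1$. Excluding autapses would only shift all frequencies by the same constant. Both $G$ and $H$ are $2\pi$-periodic, and we assume the following.

**(A1)** $G$ is even and Lipschitz and has negative mean. For some $\varphi^*\in(0,\pi/2)$, it is positive for $|x|<\varphi^*$ and negative for $\varphi^*<|x|\le\pi$.

**(A2)** $H$ is $C^2$, and $H'>0$ on $[-\varphi^*,\varphi^*]$.

The update function used in [1] satisfies (A1) with $\varphi^*\approx0.23$. The function $H(x)=\sin(x-\beta)$ satisfies (A2) for $|\beta|<\pi/2-\varphi^*$.

For this $H$, consider two in-phase clusters of sizes $N_1+N_2=N$, with internal weights $1$ and mutual weight $\kappa$. Their phase difference obeys

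$$
\dot\varphi=\omega-\sigma\sin(\varphi+\alpha),
$$

where $\omega=(N_2-N_1)\sin\beta$, $\sigma=\kappa\sigma_{\max}$, and $\sigma_{\max}e^{\mathrm i\alpha}=N\cos\beta+\mathrm i\omega$. In particular, $\sin\alpha=\omega/\sigma_{\max}$. Together with (2), this is the phenomenological model of [1].

### Clusters and configurations

A *locked cluster* of size $k$ consists of phases $\vartheta_1,\dots,\vartheta_k$ on the circle, repetitions allowed, with no two at distance exactly $\varphi^*$. Put $A_{ij}=1$ if the distance between $\vartheta_i$ and $\vartheta_j$ is less than $\varphi^*$, and $A_{ij}=0$ otherwise. We require that the graph of $A$ is connected and that, for some $\Omega$,

$$
\sum_{j=1}^k A_{ij}H(\vartheta_j-\vartheta_i)=\Omega\qquad(i=1,\dots,k).\tag{3}
$$

Then $\theta_i=\vartheta_i+\Omega t$, $\kappa=A$ solves (1)–(2) for the isolated cluster. We call $\Omega$ its *natural frequency*. Conversely, every connected, rigidly rotating solution with constant weights has this form, unless a phase difference is a zero of $G$.

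A *configuration* is a partition of the $N$ oscillators into locked clusters with pairwise distinct natural frequencies. We extend $A$ by zero between different clusters. Let $M(N)$ be the largest number of clusters in a configuration.

The distance of a state $(\theta,\kappa)$ from a configuration is measured by

$$
D=\min_{\psi}\max_i\operatorname{dist}\big(\theta_i,\vartheta_i+\psi_{\mu(i)}\big),\qquad E=\max_{i,j}|\kappa_{ij}-A_{ij}|.
$$

Here $\mu(i)$ is the cluster containing $i$, and $\psi$ assigns a phase shift to each cluster. Thus the relative phases of the clusters are unrestricted.

## Results

### The maximal number of frequency clusters

An in-phase cluster of size $k$ has $\Omega=kH(0)$. A configuration of $M$ such clusters needs $M$ different sizes, so $M<\sqrt{2N}$.

Other clusters escape this restriction. For example, take $\varphi^*\approx0.23$ and $H(x)=\sin(x-\beta)$ with small $\beta\ne0$. Forty equally spaced oscillators form a locked cluster with frequency $-(1+2\cos(\pi/20))\sin\beta$. Forty in-phase oscillators have frequency $-40\sin\beta$. The following theorem shows that these two clusters can coexist, and how far this effect extends.

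**Theorem.** *Assume (A1) and (A2).*

**(I) Stability.** *For every configuration there are $\delta_0,\varepsilon_0,C>0$ with the following property. If $0<\varepsilon<\varepsilon_0$ and $\delta:=D(0)+E(0)\le\delta_0$, then*

$$
D(t)+E(t)\le C(\delta+\varepsilon)\qquad\text{for all }t\ge0.
$$

*After a finite time, the weights inside the clusters equal those of $A$, and*

$$
D+E\le C\varepsilon,\qquad|\dot\theta_i-\Omega_{\mu(i)}|\le C\varepsilon.
$$

*In particular, for small $\varepsilon$, phase differences within each cluster stay bounded, and different clusters occupy disjoint frequency bands.*

**(II) Upper bound.** $M(N)\le(2+o(1))\,N/\log_2N$.

**(III) Lower bound.** *Suppose that either*

- *(a) $H(x)=\sin(x-\beta)$ with $|\beta|<\pi/2-\varphi^*$ and $\tan\beta$ transcendental, or*
- *(b) $H$ is a real trigonometric polynomial of degree at most $\nu$, where $\nu\ge1$, outside a Lebesgue null set that depends only on $\nu$ and $\varphi^*$.*

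*Then there is $c>0$ such that, for every large $N$, some configuration has at least $cN/\log N$ clusters. All but at most one of these clusters have the same size. Hence $M(N)=\Theta(N/\log N)$.*

Condition (a) excludes only countably many lags in the allowed interval. Every nonzero rational $\beta$ in this interval qualifies, because $e^{2\mathrm i\beta}$ is then transcendental by Lindemann's theorem.

### Stability of configurations

We prove (I). Constants in this section may depend on the configuration but not on $\varepsilon$. Fix a small $\rho>0$ and consider a solution for as long as $D+E\le\rho$.

*Weights inside a cluster.* For small $\rho$, the quantity $G(\theta_i-\theta_j)$ has the sign of $G(\vartheta_i-\vartheta_j)$ and is bounded away from zero. Thus $\kappa_{ij}$ moves monotonically towards $A_{ij}$, at speed at least $c\varepsilon$, until it arrives.

*Phases inside a cluster.* With weights $A$, the Jacobian of a cluster has off-diagonal entries $A_{ij}H'(\vartheta_j-\vartheta_i)\ge0$ and zero row sums, and it is irreducible. By the Perron–Frobenius theorem, zero is a simple eigenvalue and all other eigenvalues have negative real part, as in [8]. The internal phase differences therefore have an exponentially stable equilibrium. The actual weights perturb their equations by $O(E)$. For small $\rho$, variation of constants gives

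$$
D(t)\le Ce^{-c(t-t_0)}D(t_0)+C\sup_{[t_0,t]}E.\tag{4}
$$

Moreover, (1) and (3) give $\dot\theta_i=\Omega_{\mu(i)}+O(D+E)$.

*Weights between clusters.* Let $\Delta=\Omega_{\mu(i)}-\Omega_{\mu(j)}\ne0$, let $P=2\pi/|\Delta|$, and let $\bar G<0$ be the mean of $G$. The difference $\theta_i-\theta_j$ has velocity $\Delta+O(\rho)$. Hence the integral of $G(\theta_i-\theta_j)$ over any interval of length $P$ is $P\bar G+O(\rho)\le P\bar G/2$. It follows that

$$
\int_{t_0}^tG(\theta_i-\theta_j)\,dt'\le C-c(t-t_0).
$$

While $\kappa_{ij}>0$, we have $\dot\kappa_{ij}\le\varepsilon G(\theta_i-\theta_j)$. Integrate from the last zero of $\kappa_{ij}$, or from time $0$ if there is none. This gives

$$
\kappa_{ij}(t)\le\max\{C\varepsilon,\ \kappa_{ij}(0)+C\varepsilon-c\varepsilon t\}.\tag{5}
$$

These estimates imply $E\le\delta+C\varepsilon$, and then $D+E\le C(\delta+\varepsilon)$. For small $\delta_0$ and $\varepsilon_0$, the last bound is below $\rho/2$, so the estimates hold for all time. By (5) and the first step, eventually $E\le C\varepsilon$. Applying (4) from that time on proves the remaining claims. ∎

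### Upper bound on the number of clusters

**Lemma 1.** *Locked clusters of size $k$ have at most $k4^k$ different natural frequencies.*

*Proof.* Order the phases and lift them to a nondecreasing sequence $(\vartheta_i)_{i\in\mathbb Z}$ with $\vartheta_{i+k}=\vartheta_i+2\pi$. Define

$$
f(i)=\max\{j:\vartheta_j<\vartheta_i+\varphi^*\}.
$$

This map is nondecreasing, with $f(i+k)=f(i)+k$ and $1\le f(1)\le k$. Its $k$ increments over one period sum to $k$. So there are at most $k\binom{2k-1}{k}\le k4^k$ such maps.

The map $f$ determines the sets $\mathcal N_i=\{j\in\mathbb Z:|\vartheta_j-\vartheta_i|<\varphi^*\}$. Suppose that two clusters $\vartheta$ and $\vartheta'$ share the same $f$. Choose $i$ maximizing the periodic sequence $\vartheta'_i-\vartheta_i$. For $j\in\mathcal N_i$ we have $\vartheta'_j-\vartheta'_i\le\vartheta_j-\vartheta_i$, and both sides lie in $(-\varphi^*,\varphi^*)$. By (A2) and (3), $\Omega'\le\Omega$. By symmetry, $\Omega'=\Omega$. ∎

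A configuration thus has at most $k_0^24^{k_0}$ clusters of size at most $k_0$, and at most $N/k_0$ larger ones. Taking $k_0=\lfloor\log_4N-4\log_4\log N\rfloor$ proves (II). ∎

**Unsaturated weights.** Suppose in addition that $H(-\varphi^*)<0<H(\varphi^*)$ and that $\varphi^*/\pi$ is irrational. Then the bound $O(N/\log N)$ also holds if pairs at distance exactly $\varphi^*$ are allowed, with arbitrary constant symmetric weights.

To see this, record also $\max\{j:\vartheta_j\le\vartheta_i+\varphi^*\}$, which gives at most $k^216^k$ types. Join $i,j\in\mathbb Z$ when $|\vartheta_i-\vartheta_j|=\varphi^*$. By irrationality, no component of this graph contains two indices congruent modulo $k$, so the components are finite. For two clusters of one type, $\vartheta'-\vartheta$ is constant on each component. Take a component where it is maximal. For each cluster, sum the locking equations over this component with the positive multipliers $|H(\varphi^*)/H(-\varphi^*)|^{\vartheta_i/\varphi^*}$. The terms at distance $\varphi^*$ cancel in pairs, and the comparison in Lemma 1 again gives $\Omega'=\Omega$.

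**Need for a condition on $H$.** Statement (III) fails for some functions satisfying (A2). If $H$ is odd, summing (3) over $i$ gives $\Omega=0$, so $M(N)=1$. If $H$ is affine on $[-\varphi^*,\varphi^*]$, the same sum gives $k\Omega=H(0)\sum_{i,j}A_{ij}$. There are then at most $k^2$ frequencies for size $k$, and $M(N)\le k_0^3+N/k_0$ for every $k_0$. This yields $M(N)=O(N^{3/4})$. The proof of (III) must therefore use the curvature of $H$, however narrow the potentiation window is.

### Ring clusters

#### Choice of the ring

We temporarily allow complex coupling functions. Fix $\nu\ge1$ and a large integer $\Lambda$. Let $U$ be the set of complex linear combinations $H$ of $1,\cos jx,\sin jx$ $(1\le j\le\nu)$ whose coefficients have modulus less than $\Lambda$ and for which

$$
\operatorname{Re}\big(H(\varphi^*)-H(-\varphi^*)\big)>1/\Lambda.
$$

This set is open and convex. For large $\Lambda$, it contains any given real trigonometric polynomial of degree at most $\nu$ satisfying (A2). It also contains

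$$
H_*(x)=-\mathrm ie^{\mathrm ix}.
$$

The number $\varphi^*/\pi$ is not an integer, and $15$ and $143$ are coprime. We can therefore choose $(p_1,p_2)=(3,5)$ or $(11,13)$ so that $q\varphi^*/\pi\notin\mathbb Z$ for every power $q$ of $p_1p_2$. Let $q$ be a large such power, to be fixed in Lemma 3, and put

$$
y=\frac{q\varphi^*}{2\pi},\qquad\text{so that }2y\notin\mathbb Z.
$$

Call $n=p_1^ap_2^b$ *admissible* if $\operatorname{dist}(ny,\mathbb Z)\ge1/20$.

**Lemma 2.** *For every large $X$, the interval $[X,143X]$ contains an admissible number.*

*Proof.* Start from a power of $p_1$ in $[X,p_1X)$. As long as the current number $n$ is divisible by $p_1$, divide it by $p_1$ if $n\ge p_1X$, and multiply it by $p_2$ otherwise. Every multiplication is followed by a division. The walk therefore ends at a power of $p_2$, and it stays in $[X,p_1p_2X)$.

Suppose that it meets no admissible number. Let $I_n$ be the integer nearest to $ny$. For neighbors $n$ and $pn$ in the walk, $|pI_n-I_{pn}|<14/20$, so $pI_n=I_{pn}$. Hence $I_n/n$ is constant along the walk. Its denominator divides a power of $p_1$ and a power of $p_2$, so it is an integer. Then $\operatorname{dist}(y,\mathbb Z)<1/(20X)$, which is false for large $X$. ∎

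For a large admissible $n$, put

$$
m=qn,\qquad s=2\pi/m,\qquad R=\lfloor ny\rfloor.
$$

Then

$$
(R+\tfrac1{20})s\le\varphi^*\le(R+\tfrac{19}{20})s.\tag{6}
$$

The ring has $m$ sites. Site $j$ has phase $js+u_j$ and holds

$$
w_j=B+\eta_j-\eta_{j-1}\tag{7}
$$

oscillators. Here $\eta$ is any $n$-periodic sequence with values in $\{0,2,\dots,12\}$, and $B\in\{B_0,B_0+2,\dots,B_0+12\}$ for a large odd constant $B_0$. Denote this family of sequences by $\mathcal W_n$. Every $w_j$ is odd and positive, and the ring has $mB$ oscillators.

#### Existence of the rings

If each site is linked to the $R$ nearest sites on either side, equation (3) becomes

$$
\sum_{|r|\le R}w_{i+r}H(rs+u_{i+r}-u_i)=\Omega\qquad(i\in\mathbb Z).\tag{8}
$$

**Lemma 3.** *The constants $q$ and $B_0$ can be fixed, depending only on $\varphi^*,\nu,\Lambda$, so that the following holds for all large admissible $n$. For $w\in\mathcal W_n$ and $H\in U$, equation (8) has exactly one complex solution $(u,\Omega)$ such that $u$ is $n$-periodic, $u_0=0$, and $\|u\|_\infty\le s/50$. Its frequency $\Omega_w(H)$ is holomorphic on $U$. For real $H$, the solution is real and defines a locked cluster.*

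*Proof.* Implied constants in this proof depend only on $\varphi^*,\nu,\Lambda$. Let $F_i(u)$ be the left side of (8) divided by $B$. Put $h(r)=H'(rs)$ for $|r|\le R$ and $h(r)=0$ otherwise, and let $L=\sum_rh(r)$. Since

$$
sL=H(\varphi^*)-H(-\varphi^*)+O(s),
$$

we have $|L|\ge cm$ for large $q$. On $n$-periodic sequences with $u_0=0$, define

$$
\Phi(u)_i=u_i+\frac{F_i(u)-F_0(u)}L.
$$

Its fixed points are exactly the solutions of (8).

By (7),

$$
F_i(0)=\sum_{|r|\le R}H(rs)+\frac1B\sum_{|r|\le R}(\eta_{i+r}-\eta_{i+r-1})H(rs).
$$

The first sum does not depend on $i$. The second sum is $O(1)$ by summation by parts. Hence $\|\Phi(0)\|_\infty=O(s/B)$.

For $\|u\|_\infty\le s/50$ and $|r|\le R$, we have

$$
\frac{w_{i+r}}B\,H'(rs+u_{i+r}-u_i)=h(r)+O(s+1/B).
$$

The derivative of $F_i$ in a direction $v$ is therefore

$$
\sum_jh(j-i)v_j-Lv_i+O(1+m/B)\|v\|_\infty.
$$

Since $v_0=0$, it follows that

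$$
(\Phi'(u)v)_i=\frac1L\Big[\sum_j\big(h(j-i)-h(j)\big)v_j+O(1+m/B)\|v\|_\infty\Big].
$$

By periodicity it suffices to consider $0\le i<n$. The total variation of $h$ is $O(1)$, so $\sum_j|h(j-i)-h(j)|=O(n)$. Thus $\|\Phi'(u)\|=O(1/q+1/B)$.

Choose $q$ and $B_0$ so large that $\|\Phi'\|\le1/2$ and $\|\Phi(0)\|_\infty\le s/100$. Then $\Phi$ is a contraction of the ball of radius $s/50$ into itself. The iterates of $0$ are holomorphic in $H$, are real for real $H$, and converge uniformly on $U$. This proves existence, uniqueness, holomorphy and reality.

Finally, each phase difference is displaced by at most $s/25$. By (6), lifted sites with $|i-j|\le R$ are closer than $\varphi^*$, and all others are farther apart than $\varphi^*$. So the links assumed in (8) are exactly those selected by the plasticity rule. The graph is connected because $R\ge1$. ∎

From now on, $q$ and $B_0$ are fixed, and constants may depend on them.

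### An auxiliary linear model

#### Model derivation

Take $H=H_*$ and set $z_j=e^{\mathrm i(js+u_j)}$ and $\zeta=e^{2\pi\mathrm i/q}$. Equation (8) becomes linear:

$$
\sum_{|r|\le R}w_{i+r}z_{i+r}=\mathrm i\Omega_w(H_*)\,z_i,\qquad z_{j+n}=\zeta z_j.
$$

The sequences with $z_{j+n}=\zeta z_j$ form an $n$-dimensional space. As coordinates, use their values on any system of representatives modulo $n$. The operator on the left then has matrix $KW$, where $W=\operatorname{diag}(w_j)$ and

$$
K_{ij}=K(j-i),\qquad K(d)=\sum_{l:\,|d+ln|\le R}\zeta^l.
$$

Since $z\ne0$, the number $\mathrm i\Omega_w(H_*)$ is a root of

$$
\chi_w(\lambda)=\det(\lambda I-KW)\in\mathbb Z[\zeta][\lambda].
$$

This polynomial does not depend on the representatives. We reduce it modulo $2$ to show that one root determines it, and modulo $7$ to show that there are many such polynomials. We use the fact that a root of unity keeps its order when reduced modulo a prime not dividing that order.

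#### Properties of the model

**Lemma 4.** *For large admissible $n$ and every $w\in\mathcal W_n$, the polynomial $\chi_w$ is irreducible over $\mathbb Q(\zeta)$.*

*Proof.* Let $\xi=e^{\mathrm is}$, so that $\zeta=\xi^n$. Reduce modulo a prime of $\mathbb Z[\xi]$ above $2$, keeping the same letters for the reductions.

The number $2$ is a primitive root modulo $9$, $25$, $121$ and $169$, and hence modulo all powers of $p_1$ and $p_2$. For $a,b\ge1$, its order modulo $p_1^ap_2^b$ is therefore

$$
\operatorname{lcm}(p_1-1,p_2-1)\,p_1^{a-1}p_2^{b-1}.
$$

Consequently, $\mathbb F_2(\xi)$ has degree $n$ over $\mathbb F_2(\zeta)$. The maximal proper intermediate fields are the fields $\mathbb F_2(\xi^p)$, of index $p$, for the primes $p$ dividing $n$.

All $w_j$ are odd, so $W$ reduces to the identity. The sequence $z_j=\xi^j$ shows that the reduced polynomial has the root

$$
\lambda_0=\sum_{|r|\le R}\xi^r.
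$$

Expand $\lambda_0$ in the basis $1,\xi,\dots,\xi^{p-1}$ over $\mathbb F_2(\xi^p)$. The coefficient of $\xi$ is

$$
\sum_{|r|\le R,\ r\equiv1\ (\mathrm{mod}\ p)}\xi^{r-1}.
$$

This is a geometric sum with ratio $\xi^p\ne1$. Its number of terms $J$ satisfies $0<pJ\le2R+p<m$. Hence $\xi^{pJ}\ne1$, and the sum is nonzero.

So $\lambda_0$ lies in no proper intermediate field and has degree $n$ over $\mathbb F_2(\zeta)$. The reduction of the monic polynomial $\chi_w$ is thus irreducible over $\mathbb F_2(\zeta)$. Any monic factors of $\chi_w$ over $\mathbb Q(\zeta)$ would have coefficients in $\mathbb Z[\zeta]$ and would reduce to factors. ∎

**Lemma 5.** *There is $c_1>0$ such that, for large admissible $n$, some value of $B$ admits at least $e^{c_1n}$ sequences $w\in\mathcal W_n$ with pairwise distinct $\chi_w$.*

*Proof.* Reduce modulo a prime of $\mathbb Z[\zeta]$ above $7$. Every $v\in\mathbb F_7^n$ is the reduction of some $w\in\mathcal W_n$. Indeed, since $7\nmid n$, we can choose $B$ with $nB\equiv\sum_jv_j$ and then solve (7) for $\eta$ modulo $7$. There are only seven values of $B$. It therefore suffices to show that the set of reduced polynomials

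$$
\mathcal P=\{\chi_v:v\in\mathbb F_7^n\}
$$

is exponentially large.

*Step 1: a staircase submatrix.* Put $\ell=\lfloor n\operatorname{dist}(2y,\mathbb Z)/4\rfloor$, which grows linearly in $n$. For large $n$, both $R$ and $2R+1$ are at distance more than $\ell+2$ from $n\mathbb Z$. The sites

$$
a_i=i\quad(0\le i\le\ell),\qquad b_j=R+j\quad(1\le j\le\ell)
$$

are then distinct modulo $n$, and we include them among the representatives.

By definition,

$$
K(d)-K(d+1)=\sum_{l:\,d+ln=R}\zeta^l-\sum_{l:\,d+ln=-R-1}\zeta^l.
$$

Thus $K(d)$ is constant for $|d|\le\ell$. Within distance $\ell$ of $R$ or of $-R$, it has a single unit jump. For some constants $g,g_1,g_2$, we obtain

$$
K_{a_ia_j}=K_{b_ib_j}=g,\qquad K_{a_ib_j}=g_1+\mathbf 1_{j\le i},\qquad K_{b_ja_i}=g_2+\mathbf 1_{j\le i}.\tag{9}
$$

Here $g=\sum_{|l|\le R/n}\zeta^l$ is a nonempty geometric sum with at most $2y+1<q$ terms. Its reduction is therefore nonzero.

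*Step 2: a tridiagonal determinant.* Set $v=0$ outside these $2\ell+1$ sites. Assign arbitrary nonzero values $x_1,\dots,x_{2\ell-1}\in\mathbb F_7$ to the inner sites, in the order

$$
b_1,a_1,b_2,\dots,a_{\ell-1},b_\ell.
$$

The polynomial $\chi_v$ is affine in each of $v_{a_0}$ and $v_{a_\ell}$. Let $S_x(\lambda)$ be the coefficient of their product. Setting each of these two variables to $0$ or $1$ expresses $S_x$ as an alternating sum of four members of $\mathcal P$. So there are at most $|\mathcal P|^4$ different polynomials $S_x$.

We now compute $S_x$. Take the principal submatrix of $\lambda I-K\operatorname{diag}(v)$ on the chosen sites. Replace its columns $a_0$ and $a_\ell$ by the corresponding columns of $-K$. Then $S_x$ is $\lambda^{n-2\ell-1}$ times the resulting determinant.

Perform the following row replacements simultaneously. They preserve the determinant, and (9) gives the new rows:

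$$
\begin{aligned}
\text{row }a_i\ &\mapsto\ \text{row }a_i-\text{row }a_{i-1}=\lambda(e_{a_i}-e_{a_{i-1}})-v_{b_i}e_{b_i}&&(1\le i\le\ell),\\
\text{row }b_i\ &\mapsto\ \text{row }b_i-\text{row }b_{i+1}=\lambda(e_{b_i}-e_{b_{i+1}})-v_{a_i}e_{a_i}&&(1\le i<\ell).
\end{aligned}
$$

Here the $e$'s are unit row vectors, with $e_{a_0}$ and $e_{a_\ell}$ read as zero. These $2\ell-1$ rows vanish in columns $a_0$ and $a_\ell$. After reordering, they form on the inner sites a symmetric tridiagonal matrix with diagonal entries $-x_j$ and off-diagonal entries $\pm\lambda$.

The two remaining rows are $a_0$ and $b_\ell$. In columns $a_0$ and $a_\ell$ they form the block

$$
-\begin{pmatrix}g&g\\g_2&g_2+1\end{pmatrix},
$$

whose determinant is $g$. The whole matrix is block triangular. Hence, with a sign independent of $x$,

$$
S_x=\pm g\,\lambda^{n-2\ell-1}Q_{2\ell-1},
$$

where

$$
Q_{-1}=0,\qquad Q_0=1,\qquad Q_j=x_jQ_{j-1}-\lambda^2Q_{j-2}.
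$$

*Step 3: counting.* We have $Q_j(0)=x_1\cdots x_j\ne0$. The pair $(Q_j,Q_{j-1})$ determines $x_j=Q_j(0)/Q_{j-1}(0)$, and then $Q_{j-2}$. The $6^{2\ell-1}$ choices of $x$ therefore give different pairs $(Q_{2\ell-1},Q_{2\ell-2})$.

The second member of such a pair is a polynomial over $\mathbb F_7$ of degree at most $\ell-1$ in $\lambda^2$. It has at most $7^\ell$ possible values. So the first member takes at least $6^{2\ell-1}/7^\ell$ values, and

$$
|\mathcal P|^4\ge\frac{6^{2\ell-1}}{7^\ell}\ge\frac{5^\ell}6.
$$

Since $\ell$ grows linearly in $n$, the lemma follows. ∎

### Criteria for distinct frequencies

We now prove (III). Distinct monic irreducible polynomials have no common root. For every large admissible $n$, Lemmas 4 and 5 therefore provide a family $\mathcal V_n\subset\mathcal W_n$ of at least $e^{c_1n}$ rings of one size whose values $\Omega_w(H_*)$ are pairwise distinct. For $w\ne w'$ in $\mathcal V_n$, the function

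$$
\Omega_w-\Omega_{w'}\tag{10}
$$

is holomorphic on the connected set $U$ and is nonzero at $H_*$.

**Case (b).** If (10) vanished on an open set of real coefficient vectors, its Taylor series would vanish, and it would be zero on all of $U$. Its restriction to the real part of $U$ is therefore a nonzero real-analytic function, whose zero set has measure zero. There are only countably many choices of $\Lambda,n,w,w'$. Outside the union of these null sets, the rings of each $\mathcal V_n$ have pairwise distinct frequencies.

**Case (a).** Take $\nu=1$ and put $H_\tau(x)=\sin x-\tau\cos x$. Then $H_{\mathrm i}=H_*$ and

$$
\sin(x-\beta)=\cos\beta\cdot H_{\tan\beta}(x).
$$

The positive factor $\cos\beta$ only rescales the frequencies. Choose $\Lambda>\max\{1,|\tan\beta|,1/(2\sin\varphi^*)\}$. Then $H_\tau\in U$ throughout the disc $|\tau|<\Lambda$. On this disc, (10) is holomorphic and is nonzero at $\tau=\mathrm i$, so its zeros are isolated.

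We claim that its real zeros are algebraic. By the uniqueness in Lemma 3, a real $\tau$ in the disc is a zero exactly when (8), for $w$ and for $w'$, has real $n$-periodic solutions $u,u'$ with a common $\Omega$ and with

$$
u_0=u'_0=0,\qquad|u_j|,|u'_j|\le s/50.
$$

Use $\cos u_j,\sin u_j,\cos u'_j,\sin u'_j$ as variables. Since $s$ is a rational multiple of $\pi$, these conditions are polynomial equations and inequalities with real algebraic coefficients. By the Tarski–Seidenberg theorem [11], the projection of their solution set to the $\tau$-axis is again described by finitely many polynomial conditions with such coefficients. It is thus a finite union of algebraic points and intervals. The zeros are isolated, so no intervals occur, and the claim follows.

For transcendental $\tan\beta$, the rings of each $\mathcal V_n$ therefore have pairwise distinct frequencies.

**Assembling the population.** Let $N$ be large. Apply Lemma 2 with $X=c_1^{-1}\log(N+1)$. In either case we obtain at least $N+1$ locked clusters with distinct frequencies and a common size

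$$
k=qnB=O(\log N).
$$

If $k$ does not divide $N$, place the remaining $N-k\lfloor N/k\rfloor$ oscillators in one in-phase cluster. Choose $\lfloor N/k\rfloor$ of the rings, avoiding the frequency of this extra cluster. This is a configuration with at least $cN/\log N$ clusters, which completes the proof of the theorem. ∎

## Conclusion

In the phase model (1)–(2), the hierarchy of sizes reported in [1] is a feature of in-phase clusters and is not required by the plasticity rule. Once the firing pattern within a cluster may vary, the number of stable frequency clusters rises from order $\sqrt N$ to order $N/\log N$ for generic attracting coupling and slow adaptation. The logarithm appears because $k$ oscillators can form exponentially many self-consistent wirings, and each wiring, with its cyclic order, determines a frequency. The constructed rings are invariant under rotation by $2\pi/q$, so their first $q-1$ Kuramoto order parameters vanish. Many frequencies can thus coexist with almost no trace in the low harmonics of the mean field.

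The results have several limits. They concern the phase model, and no claim is made for the Hodgkin–Huxley equations. The constant $c$ is small. The admissible adaptation rate and the guaranteed basin of attraction depend on the smallest frequency gap, which we have not estimated. We do not claim that these states arise from random initial conditions. Finally, the upper bound does not cover clusters with persistent internal motion, or clusters whose frequency differences vanish as $\varepsilon\to0$.
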